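# The Price of Replanning in Ridesharing Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spatio-Temporal Pricing (STP) mechanism of Ma, Fang and Parkes achieves optimal welfare while making it a subgame-perfect equilibrium for drivers to accept every dispatch. It keeps its announced prices until some driver deviates. We ask what can be achieved by a platform that also replans from the current state when nobody has deviated. We consider all deterministic, exactly incentive compatible mechanisms whose trip prices are anonymous, individually rational and envy-free for riders, and paid to the drivers. With $m\ge3$ drivers, a single scheduled restart at any time $t\ge 2m+6$ reduces the fraction of optimal welfare that can be guaranteed from every history from $1$ to at most $2/m$. The bound is tight, including the leading constant: without trip costs, a mechanism that restarts in every period guarantees $2/(m+5)$. Essentially the same bound holds for every temporally consistent mechanism in this class that remains incentive compatible when one unrelated driver is known to decline one trip. With trip costs, no deficit-free, penalty-free, incentive compatible deterministic mechanism with finite memory has a positive guarantee.

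## 1 Introduction

Platforms such as Uber and Lyft revise their prices throughout the day. A natural way to do so is to observe where the drivers are, forecast the demand, and solve the resulting planning problem afresh. Drivers are free to decline trips and to relocate, so they can anticipate these revisions and position themselves to profit from them.

Ma, Fang and Parkes (2022) showed that, under complete information, this freedom need not cost any welfare. Their STP mechanism announces a driver-pessimal competitive equilibrium and computes a new one after any deviation. Accepting all dispatches is a subgame-perfect equilibrium, and the outcome is optimal from every history. The mechanism is also *temporally consistent*: the new plan depends only on the current state, so it cannot punish a driver for her past behavior.

STP does rely on the past in one respect. As long as nobody deviates, it honors prices that were computed earlier and that the current state no longer determines. Two ordinary events interfere with this:

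- (Scheduled replanning) A platform that plans over a rolling horizon discards its plan at known times.
- (Foreseeable refusals) In a large city, drivers can expect that somebody will decline a trip. Under temporal consistency, this erases the prices promised to everybody else.

Ma et al. give examples in which two particular ways of recomputing prices in every period break incentives. This leaves open whether a better rule exists, perhaps at a small loss of welfare. We show that, for deterministic mechanisms with the same kind of prices as STP, almost all of the welfare is lost in the worst case.

### 1.1 Our results

**The model.** We use the complete information model of Ma et al., with homogeneous drivers and impatient riders. We call a deterministic mechanism *admissible* if it is subgame-perfect incentive compatible and uses anonymous trip prices, paid by riders to their drivers, that are individually rational and envy-free for riders. Such a mechanism may leave drivers idle while riders wait, and may favor some drivers over others. Its *guarantee* is the fraction of optimal welfare that it achieves from every history of every economy with $m$ drivers. Trips are costless except in Section 5. STP is admissible and has guarantee $1$.

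**Main results.** A mechanism *restarts* at time $t$ if its plan at that time depends only on the drivers and riders that remain. Before and after time $t$, it may use the history in any way.

- For $m\ge3$, an admissible mechanism that restarts at some time $t\ge 2m+6$ has guarantee at most $2/m$. If it is also envy-free for drivers, its guarantee is zero (Theorem 3).
- An admissible mechanism that restarts in every period can guarantee $2/(m+5)$ (Theorem 1). To first order, one such restart is therefore as costly as restarting all the time.
- For $m\ge4$, an admissible, temporally consistent mechanism that remains incentive compatible when one driver is known to decline one trip has guarantee at most $2/(m-1)$ (Theorem 4). Theorem 1 matches this bound too.
- With two consecutive restarts, the guarantee is below $2/(m-1)$ already with 19 locations, 14 periods and polynomially bounded values (Theorem 5).
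- With trip costs, finite memory rules out any positive guarantee for incentive compatible mechanisms that never run a deficit or charge drivers. Two drivers and one rider suffice (Theorem 6).

Theorem 3 follows from a structural result (Theorem 2). After the restart, an admissible mechanism with a positive guarantee must pay some driver at least what she would earn if all other drivers were out of the market. Additional supply therefore cannot lower the price. If $m$ drivers and $m$ riders with distinct values meet at one location, at most two riders are served.

### 1.2 Related Work

The closest work is Ma et al. (2022). Their Example 3 shows that recomputing the driver-pessimal plan in every period is not incentive compatible, and an example in their appendix treats the driver-optimal plan. Their Theorem 3 rules out dominant strategies for exactly optimal, budget-balanced, individually rational and envy-free mechanisms. We are not aware of an earlier bound on the welfare of all replanning mechanisms.

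Cashore, Frazier and Tardos (2022) give a mechanism that re-solves the planning problem in every period, under stochastic demand. It is incentive compatible and optimal in a fluid model, and approximately so in large finite markets. Our results show that, within the admissible class, making the incentives of a re-solving mechanism exact in all finite markets costs all but an $O(1/m)$ fraction of the welfare. Zhao et al. (2022) study revenue maximization, with driver payments decoupled from rider prices.

Chen, Roughgarden and Valiant (2010) and Gopalakrishnan, Marden and Wierman (2014) characterize the cost-sharing rules that ensure pure equilibria in one-shot games. We borrow their approach of constraining a rule by embedding it in games without equilibria. In one-shot games, symmetric prices that fall with supply are allowed, since they give congestion games (Rosenthal, 1973). The dynamic setting excludes such prices. Bertrand et al. (2020) study the complexity of subgame-perfect equilibria in dynamic congestion games, and Cao et al. (2017) construct such equilibria in a traffic game with priorities.

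Several other ingredients have known antecedents. Our timing game combines endogenous timing (Hamilton and Slutsky, 1990) with the best-response cycle of an all-pay auction (Baye, Kovenock and de Vries, 1996). The parity arguments were suggested by counting arguments for unique sink orientations (Szabó and Welzl, 2001). Tolerating a refusal is a weak form of fault tolerance (Eliaz, 2002). Theorem 1 adapts the greedy analysis of Fisher, Nemhauser and Wolsey (1978), and Theorem 6 builds on the hold-up problem (Grout, 1984).

## 2 Preliminaries

An *economy* has a horizon $T$, a finite set of locations, and integer travel times $\delta(a,b)\ge1$ with $\delta(a,a)=1$. Travel times may be asymmetric. A *trip* $(a,b,t)$ leaves $a$ at time $t$ and reaches $b$ at time $t+\delta(a,b)\le T$. Each rider requests one trip and has a nonnegative value for it.

Each of $m$ labeled drivers becomes available at a given location and time, and can work until time $T$. Exiting is free and final. Until Section 5 trips are costless, so a driver's utility is her total pay, and welfare is the total value of the riders served. All of this is common knowledge.

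At each history, a *mechanism* dispatches every available driver to carry a rider, to drive empty, or to exit. The drivers then act simultaneously, and their actions are observed. A driver may obey, or she may instead drive empty to any feasible destination or exit, in which case she is paid nothing in that period. A driver en route must finish her trip. Riders pay only when picked up. As in Ma et al., mechanisms are deterministic. The *plan* at a history consists of the trips and payments that follow if all drivers obey from then on.

**Definition 1 (Admissibility).** A mechanism is *admissible* if the following hold at every history.

1. *Subgame-perfect incentive compatibility (SPIC).* If the other drivers obey from now on, then obeying from now on maximizes a driver's utility.
2. *Anonymous, envy-free prices.* Each trip on which riders are dispatched has one price, which each served rider pays to her driver. There are no other payments. The price is at most the value of every dispatched rider of that trip, and at least the value of every other rider of that trip.

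A mechanism is *envy-free for drivers* if drivers available at the same location and time get equal utility under the plan. Admissibility does not require this.

**Definition 2 (Guarantee).** The *guarantee* of a mechanism for $m$ drivers is the largest $\alpha\le1$ such that, at every history of every economy with $m$ drivers, the plan achieves at least $\alpha$ times the optimal welfare from that time on.

The *residual economy* at a time-$t$ history keeps the locations and travel times, the riders whose trips start at time $t$ or later, and the drivers who have not exited. Each driver is placed where and when she is next available, and all times are reduced by $t$. This is the time-shifted economy of Ma et al.

**Definition 3 (Restarts).** A mechanism *restarts at time $t$* if its plan at every time-$t$ history is determined by the residual economy. It is *memoryless* if its plan at every history is its initial plan for the residual economy. It is *temporally consistent* if this last condition holds immediately after every deviation.

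A memoryless mechanism is temporally consistent and restarts at every time.

**Example 1.** In the last period, three riders with values $10,10,4$ request the same trip from location $H$. Suppose that the platform serves as many as it can, at the highest market-clearing price. Driver 3 will be at $H$ in any case. Drivers 1 and 2 can each come to $H$ by giving up an earlier fare of $7$. If only one of them comes, she gains $3$. If both come, each loses $3$. If they decide simultaneously, a pure equilibrium exists.

Now change the timing. Driver 1 can commit to $H$ at once, at a sacrifice of $1$, or wait. At the same moment, driver 2 can abandon $H$, or wait at a sacrifice of $1$. If both wait, driver 2 decides first. Backward induction gives the following payoffs.

| | 2 abandons | 2 waits |
|---|---|---|
| **1 commits** | $2,\ 0$ | $2,\ -1$ |
| **1 waits** | $3,\ 0$ | $0,\ 2$ |

There is no pure equilibrium, so any dispatch would be disobeyed. A price of $7$ would clear the market with two drivers and leave no rent to compete for. But the number $7$ does not appear in the residual economy of the last period.

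## 3 A Memoryless Priority Mechanism

The contest in Example 1 disappears if the drivers are ranked and no driver can affect the pay of those ranked above her. Envy-free prices allow this only when very few riders are served on each trip.

**Definition 4 (Priority mechanism).** Consider a trip whose riders have values $v_1\ge v_2\ge\cdots$. If it has at least two riders and $v_2\ge v_1/2$, give it quota $2$ and price $v_2$. Otherwise give it quota $1$ and price $v_1$. Trips without riders have quota $0$.

At every history, process the drivers in order of their labels. A trip is *open* to a driver if earlier drivers have not exhausted its quota. Assign her a path that maximizes the total price of its open trips, breaking ties lexicographically by a fixed order on actions. On each open trip of this path, assign her the highest-value unassigned rider, breaking ties by label. Dispatch each available driver to the first action of her path.

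**Theorem 1.** *Without trip costs, the priority mechanism is memoryless and admissible, and its guarantee for $m$ drivers is at least $2/(m+5)$.*

The proof is in Appendix A.1. Serving at most two riders per trip looks wasteful, but we now show that it is asymptotically the best possible.

## 4 The Limits of Replanning

### 4.1 Entry Games

Fix an integer $n$ with $2\le n\le m$. Fix an admissible mechanism that has guarantee at least $\alpha>0$ and restarts at a time $t^*\ge2n+6$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$.

A *base market* is any economy $E$ in which every driver $i\in D=\{1,\dots,m\}$ is available at time $0$, at some location $\ell_i$. Let $T_0$ be its horizon and $V>0$ the total value of its riders. We enlarge its network by a parking location $Z$ and $3(n+2)$ approach locations. None of these can be reached from the locations of $E$, and no driver can leave $Z$ for another location. Appendix A.2 gives the travel times, which satisfy the triangle inequality if those of $E$ do.

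For $S\subseteq D$, let $E(S)$ be the base market on the enlarged network, with the drivers outside $S$ *parked*: they become available at $Z$ at time $T_0-1$. Delaying everything in $E(S)$ by $t^*$ periods shows that it is a residual economy at time $t^*$. Let $\pi_i(S)$ be the utility of driver $i$ in the plan that the mechanism then adopts. Drivers can exit, and prices do not exceed values, so $0\le\pi_i(S)\le V$.

Give each driver $i$ in a set $A\subseteq D$ an outside option $\theta_i\in(0,V)$ that differs from all the numbers $\pi_i(S)$, and put
$$g_i(S)=\pi_i(S)-\theta_i .$$
We call $i\in S\cap A$ a *winner* in $S$ if $g_i(S)>0$.

In an *entry game*, the drivers in a set $C$ are already in the market, and some drivers of $A\setminus C$ decide whether to enter. If the final set is $S$, each entrant $i$ gets $g_i(S)$, and those who stay out get $0$.

Suppose the drivers in a list $Q$ decide one at a time. There are no ties, so backward induction gives a unique final set $\sigma(C;Q)$. It satisfies $\sigma(C;\emptyset)=C$ and
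$$
\sigma(C;i,Q)=\begin{cases}\sigma(C+i;Q)&\text{if $i$ is a winner in }\sigma(C+i;Q),\\ \sigma(C;Q)&\text{otherwise.}\end{cases}\tag{1}
$$
In particular, every entrant is a winner in the final set.

We use two further games. Each is played by two drivers $i$ and $j$, after whom the drivers of a list $Q$ decide one at a time.

- In the *simultaneous game*, $i$ and $j$ decide at the same time.
- In the *timing game* with fee $\beta\in(0,V)$, driver $i$ either enters at once and pays $\beta$, or waits. At the same time, driver $j$ either stays out for good, or waits and pays $\beta$. Next $j$ decides, if she waited. Then $i$ decides, if she waited.

**Lemma 1 (Simulation).** *Every simultaneous game and every timing game with at most $n$ players has a pure subgame-perfect equilibrium.*

The proof, in Appendix A.2, builds each game out of rider trips that precede the restart. The mechanism may use the history during this phase, and could try to escape by refusing riders or adjusting fares. We remove both options. Each fare is so large relative to the later ones that the guarantee forces the mechanism to serve the trip. Each trip has two identical riders, so envy-freeness fixes its price.

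**Lemma 2 (Order Independence).** *If $Q$ has at most $n$ drivers, then $\sigma(C;Q)$ does not depend on their order.*

See Appendix A.3. If exchanging two neighbors in the list changed the outcome, then one of the two games would have no pure equilibrium.

### 4.2 The Lower Bound

We now take $n=m$. The payoffs $\pi_i(S)$ need not be symmetric or monotone, and the next proof uses neither property.

**Theorem 2 (Dictatorship).** *Suppose an admissible mechanism has a positive guarantee for $m\ge 2$ drivers and restarts at a time $t^*\ge2m+6$. For every base market, enlarged as above, and all $B\subsetneq S\subseteq D$, some driver $i\in S\setminus B$ satisfies*
$$\pi_i(S)\ge\pi_i(B+i).$$
*Hence the drivers can be listed as $i_1,\dots,i_m$ so that $\pi_{i_k}(D)\ge\pi_{i_k}(\{i_1,\dots,i_k\})$ for every $k$.*

*Proof.* Suppose that $\pi_i(S)<\pi_i(B+i)$ for every $i\in A=S\setminus B$. Choose $\theta_i$ strictly between these two numbers, avoiding the finitely many values of $\pi_i$. Then each $i\in A$ is a winner in $B+i$, and $S$ has no winner. Let $U$ be a minimal set without a winner such that $B\subsetneq U\subseteq S$.

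For $B\subseteq C\subseteq U$, write $\sigma(C)=\sigma(C;U\setminus C)$. This is well defined by Lemma 2. We make two observations.

(a) *If $C\ne U$, then $\sigma(C)$ has a winner.* Entrants are winners, so $\sigma(C)\ne U$. Also $\sigma(C)\ne B$, because the last driver would enter if she found only $B$ in the market. The claim follows from the minimality of $U$.

(b) *If $i$ is a winner in $\sigma(C)$, then $\sigma(C\,\triangle\,\{i\})=\sigma(C)$.* If $i\notin C$, compute $\sigma(C)$ with $i$ first. She belongs to the final set, so she enters, and $\sigma(C)=\sigma(C+i)$. If $i\in C$, compute $\sigma(C-i)$ with $i$ first. By (1) she enters, and $\sigma(C-i)=\sigma(C)$.

For $C\ne U$, let $w(C)$ be the winner in $\sigma(C)$ with the smallest label, and pair $C$ with $C'=C\,\triangle\,\{w(C)\}$. By (b), $\sigma(C')=\sigma(C)$. Thus $C'\ne U$, since $\sigma(U)=U$ has no winner, and $w(C')=w(C)$. This partitions the sets $C$ with $B\subseteq C\subsetneq U$ into pairs. But there are $2^{|U\setminus B|}-1$ such sets, an odd number, which is a contradiction.

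The list is obtained by applying the first statement repeatedly, with $S=D$ and $B=\{i_1,\dots,i_{k-1}\}$. $\square$

Our main result follows.

**Theorem 3.** *Let $m\ge3$. An admissible mechanism that restarts at some time $t^*\ge2m+6$ has guarantee at most $2/m$ for $m$ drivers. If it is envy-free for drivers, its guarantee is $0$.*

*Proof.* Suppose the guarantee $\alpha$ is positive. Take a base market with one location, one period, and $m$ riders with values $v_1\ge v_2>v_3\ge\dots\ge v_m>0$.

In $E(\{i\})$, driver $i$ must carry a rider. One of the two highest-value riders is left behind, so $\pi_i(\{i\})\ge v_2$. By Theorem 2 with $B=\emptyset$, some driver earns at least $v_2$ in $E(D)$. The price in $E(D)$ therefore exceeds $v_3$, and at most two riders are served.

With $v_1=v_2=1$ and all other values equal to $x<1$, this gives
$$\alpha\le\frac{2}{2+(m-2)x}.$$
Letting $x\to1$ proves the first claim. Moreover, in $E(D)$ one driver earns a positive amount and at least $m-2$ drivers earn nothing. So a mechanism with a positive guarantee is not envy-free for drivers. $\square$

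### 4.3 Refusals and Short Horizons

A platform can choose never to restart on a schedule. If it is temporally consistent, however, any driver can force a restart.

**Definition 5 (Tolerating a refusal).** A mechanism *tolerates one refusal* if the following holds for every driver $d$ and time $t$. Suppose $d$ is known to obey, except that at time $t$ she declines any rider dispatched to her and drives the same trip empty. Then obeying is a subgame-perfect equilibrium among the other drivers.

Such a refusal changes neither the position of any driver nor the future demand. Every memoryless SPIC mechanism therefore tolerates it, including the priority mechanism.

**Theorem 4.** *Let $m\ge4$. An admissible, temporally consistent mechanism that tolerates one refusal has guarantee at most $2/(m-1)$ for $m$ drivers. If it is envy-free for drivers, its guarantee is $0$.*

In the proof (Appendix A.4), no rider can be reached both by the refusing driver and by another driver.

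The economies behind Theorem 3 have horizons that grow with $m$, and exponentially large values. With a second restart, neither is needed.

**Theorem 5.** *Let $m\ge3$. An admissible mechanism that restarts at times $12$ and $13$ has guarantee less than $2/(m-1)$ for $m$ drivers. This holds even if economies are restricted to horizon $14$, one fixed network with $19$ locations, at most $m+23$ riders, and values between $m^{-3}$ and $O(m^7)$.*

The proof is in Appendix A.5. It uses a base market in which every set has at most one winner, so that games with three players suffice.

## 5 Trip Costs

Now let each trip $(a,b,t)$ cost its driver $c_{a,b,t}\ge0$, as in the full model of Ma et al. Utilities and welfare are net of costs, and a residual economy retains only the costs of future trips. In this setting we can drop anonymity and envy-freeness, and allow the mechanism to remember any finite number of bits.

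A mechanism has *finite memory at time $t$* if, for each residual economy, it adopts only finitely many different plans over all economies and time-$t$ histories that lead to it.

**Theorem 6.** *Suppose a deterministic SPIC mechanism never charges drivers, runs no deficit under any driver actions, and has finite memory at time $2$. Then it has no positive guarantee on economies with trip costs, even with two drivers, one rider, three locations and three periods.*

STP satisfies all of these conditions except finite memory, and is optimal. The proof is in Appendix A.6. With finitely many possible payments, a driver whose remaining cost is close to the rider's value must receive the whole surplus. She will then spend nearly all of it to take the trip from a more efficient driver.

## 6 Concluding Remarks

STP discards its prices after a deviation and keeps them otherwise. Our results show that the second feature is essential. Among admissible mechanisms without trip costs, the best guarantee under one sufficiently late restart, under restarts in every period, or under temporal consistency with one tolerated refusal is $(2+o(1))/m$. A platform that wants exact incentives and high welfare from such prices has to carry some of its promises across replanning.

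**Modeling assumptions.** Some restriction on payments is needed when trips are costless. If rides could be free despite excess demand, or if the platform could keep all fares, unpaid drivers would be indifferent and would accept optimal dispatches. Theorem 6 shows that these escapes disappear once trips are costly and deficits are ruled out.

**Randomization and approximate incentives.** Our lower bounds concern deterministic mechanisms, exact incentive compatibility, and guarantees from every history. These are the terms on which STP is optimal. A randomized mechanism could alter expected fares by serving a trip with some probability, so Lemma 1 does not apply to it. The best guarantee of randomized memoryless mechanisms remains open, as does the worst-case tradeoff between welfare and driver regret.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We first check that the computed paths are the plan. We claim that if drivers $1,\dots,i$ obey at time $t$, then their assignments at time $t+1$ are the remainders of their assignments at time $t$, whatever the other drivers do.

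We use induction on $i$. The price and quota of a trip depend only on its own riders. By the induction hypothesis, the future trips open to $i$ are therefore unchanged. The remainder of her path is optimal from her next position, and is lexicographically first among the optimal paths. Otherwise, replacing it would have given a better or a lexicographically earlier path at time $t$. This proves the claim. The computation uses only the residual economy, so the mechanism is memoryless.

*Admissibility.* If the other drivers obey, the claim shows that the trips open to $i$, and their prices, do not depend on her actions. Any strategy earns her at most the total price of the open trips on the path that she drives. Obeying earns the maximum of this quantity, so the mechanism is SPIC. A trip with quota $1$ serves its top rider at price $v_1$. A trip with quota $2$ serves its top one or two riders at price $v_2$. Both satisfy the price condition.

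*Welfare.* Let $W$ be the welfare of the plan at some history, and compare it with an optimal plan from that history. Call a trip *full* if its quota is exhausted.

On any trip, the optimal plan collects at most $v_1+(m-1)v_2$, where $v_2=0$ if there is no second rider. For a full trip with quota $2$, this is at most $\frac m2(v_1+v_2)$. For a full trip with quota $1$, it is at most $\frac{m+1}2v_1$. So the optimal plan collects at most $\frac{m+1}{2}W$ on full trips.

Every other trip is open to every driver, and each of its riders has value at most twice its price. The value that driver $i$ collects on such trips in the optimal plan is thus at most twice her utility under the mechanism. These utilities sum to at most $W$. Hence the optimal welfare is at most $\frac{m+1}2W+2W=\frac{m+5}2W$. $\square$

### A.2 Proof of Lemma 1

**The network.** Let $R=n+2$. For $r=1,\dots,R$, *fork* $r$ consists of a location $u_r$ and two *branches* $u_r^0,u_r^1$. Each location has a *date*:

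- $u_1$ and $u_2$ have date $0$, and $u_r$ has date $2r-1$ for $r\ge3$;
- $u_r^0$ and $u_r^1$ have date $2r$;
- the locations of $E$ have date $t^*\ge2R+2$, and $Z$ has date $t^*+T_0-1$.

Forks 1 and 4 form one *lane*, forks 2 and 3 form a second, and every other fork is a lane by itself.

Let $a$ be a location in a lane. Let $b$ be a later-dated location of the same lane, a location of $E$, or $Z$. We set $\delta(a,b)$ to the difference of their dates. Travel times within $E$ are unchanged, and $\delta(a,a)=1$. All remaining travel times equal one constant that exceeds $t^*+T_0$ and all travel times in $E$, so those trips are infeasible. Since date differences add along a route, the triangle inequality is preserved.

This network is the same for all entry games. The economies below have horizon $t^*+T_0$.

**The drivers.** Fix a game with players $i,j$ and $Q=(k_1,\dots,k_q)$, where $q\le n-2$. Driver $i$ starts at $u_1$, driver $j$ at $u_2$, and driver $k_s$ at $u_{4+s}$. Each $k\in C$ starts at $\ell_k$, and all other drivers start at $Z$. Every driver first becomes available at the date of her starting location. No driver can enter another driver's lane.

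**The riders.** The riders of $E$ appear with a delay of $t^*$. Let
$$F_r=(10/\alpha)^{R+2-r}\,V,\qquad r=1,\dots,R+2 .$$
At each branch of a fork $r$ that is in use, two identical riders request a trip starting at time $2r$. Their destinations and values are as follows.

| Fork | Riders at branch $0$ | Riders at branch $1$ |
|---|---|---|
| Plain fork $r$ of driver $k$ | to $Z$, value $F_r+\theta_k$ | to $\ell_k$, value $F_r$ |
| Fork 1 in the timing game | to $u_4$, value $F_1$ | to $\ell_i$, value $F_1+F_4-\beta$ |
| Fork 2 in the timing game | to $Z$, value $F_2+F_3+\theta_j+\beta$ | to $u_3$, value $F_2$ |

In both games, fork $4+s$ is a plain fork of $k_s$. In the simultaneous game, forks 1 and 2 are plain forks of $i$ and $j$. In the timing game, fork 3 is a plain fork of $j$, and fork 4 is a plain fork of $i$. Unused forks have no riders.

Fork $r$ has at most four riders, each with value in $[F_r,2F_r]$, and $F_{R+2}=V$. So the total value of the riders who start after time $2r$ is at most
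$$8\sum_{s=r+1}^{R+2}F_s<\frac{8F_r}{10/\alpha-1}<\alpha F_r .\tag{2}$$

*Step 1: fares are forced.* Consider any history at which a driver is at a branch of a used fork $r$ at time $2r$. The optimal welfare from this history is at least $F_r$, and no other driver can carry a rider at this time. By (2) and the guarantee, she is dispatched to one of the two riders. The other rider is left behind, so the price equals their common value.

*Step 2: drivers are sent to branches.* Suppose a driver is at $u_r$ on its date, and fork $r$ is in use. By driving to a branch, accepting the rider and then exiting, she earns at least $F_r$.

Any other action makes her miss the riders of fork $r$. Indeed, staying for a period makes her late, and every other feasible destination has a date after $2r$. She could then serve only riders who start after time $2r$, and by (2) she would earn less than $F_r$. By SPIC, she is dispatched to a branch. No rider starts at $u_r$, so this is an empty trip, and she is free to choose the other branch instead.

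*Step 3: the dispatches form an equilibrium.* Call a history *regular* if every driver at a fork has driven to one of its branches, and every driver at a branch has obeyed. Each history of the entry game corresponds to exactly one regular history at the next decision time. The dates ensure that decisions are made and observed in the order that the game prescribes.

By Steps 1 and 2, obedience keeps a history regular up to time $t^*$, and so does a deviation to the other branch of a fork. The dispatches at the forks thus define a pure strategy profile of the entry game.

At a regular history at time $t^*$, the residual economy is $E(S)$, where $S$ consists of $C$ and the players who entered. Because the mechanism restarts, an entrant $k$ goes on to earn $\pi_k(S)$, and a parked driver earns nothing. By the table, each player's total utility equals her payoff in the entry game plus a constant. For a player whose only fork is a plain fork $r$, the constant is $F_r+\theta_k$. In the timing game, it is $F_1+F_4+\theta_i$ for $i$, and $F_2+F_3+\theta_j+\beta$ for $j$.

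A profitable deviation in any subgame of the entry game would therefore contradict SPIC. $\square$

### A.3 Proof of Lemma 2

By the recursion (1), it suffices to show that $\sigma(C;i,j,Q)=\sigma(C;j,i,Q)$ for every $C$ and every $Q$ with at most $n-2$ drivers. Equality for all $C$ is preserved when further drivers are placed in front, and adjacent transpositions generate all orders.

Let $x,y\in\{0,1\}$ indicate whether $i$ and $j$ enter, and let $S_{xy}$ be the final set after the drivers of $Q$ have responded. Put
$$a_y=g_i(S_{1y}),\qquad b_x=g_j(S_{x1}).$$
These four numbers are nonzero. There are four cases.

1. *$a_0,a_1$ have the same sign, or $b_0,b_1$ do.* One driver makes the same decision regardless of the other, and the other best-responds to that decision. The outcome is the same in both orders.

2. *$a_0,b_0<0$ and $a_1,b_1>0$.* The second mover copies the first, so both enter in either order.

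3. *$a_0,b_1>0$ and $a_1,b_0<0$, or the reverse.* One driver wants to match the other's decision, and the other wants to differ. The simultaneous game has no pure subgame-perfect equilibrium, contrary to Lemma 1.

4. *$a_0,b_0>0$ and $a_1,b_1<0$.* Choose $0<\beta<\min\{a_0,b_0\}$. Backward induction reduces the timing game to the following matrix.

| | $j$ stays out | $j$ waits |
|---|---|---|
| **$i$ enters at once** | $a_0-\beta,\ 0$ | $a_0-\beta,\ -\beta$ |
| **$i$ waits** | $a_0,\ 0$ | $0,\ b_0-\beta$ |

Driver $i$ deviates from the upper left and lower right cells, and driver $j$ deviates from the other two. This again contradicts Lemma 1.

Only cases 1 and 2 can occur, which proves the lemma. $\square$

### A.4 Proof of Theorem 4

Suppose the guarantee $\alpha$ is positive. Apply the construction of Section 4.1 to $m-1$ drivers, with $n=m-1$ and $t^*=2n+6$. Add to each $E(S)$ a driver $d$ who is available at $Z$ at time $0$. Define $\pi_i(S)$ by the mechanism's initial plan for this economy.

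In each economy of Appendix A.2, let $d$ become available at $Z$ at time $t^*-1$, and add one rider who requests $(Z,Z,t^*-1)$ with value $F_{R+1}$. No other driver can reach this rider, and $d$ can reach no other rider. The sum in (2) already has a term that covers the new rider, so Steps 1 and 2 are unchanged.

Since $V<\alpha F_{R+1}$, the mechanism dispatches $d$ to this rider at every history at time $t^*-1$. Let $d$ decline and drive the trip empty. This is a deviation. By temporal consistency, after any regular history the plan at time $t^*$ is the initial plan for the corresponding $E(S)$.

Step 3 now applies, with tolerance of this refusal in place of SPIC. Hence Lemma 1 holds. The proofs of Lemma 2 and Theorems 2 and 3 use the restart only through Lemma 1 and the definition of $\pi_i$. They give both claims, with $m-1\ge3$ drivers in the base market. $\square$

### A.5 Proof of Theorem 5

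Suppose the guarantee is at least $\alpha=2/(m-1)$. Take $n=3$ and $t^*=12$, and put
$$x=1-1/m,\qquad \eta=m^{-2},\qquad \eta'=m^{-3}.$$
The base market has horizon $2$ and locations $H,G,Y$. We set $\delta(G,H)=\delta(G,Y)=1$, and all other travel times between distinct locations to $3$. All drivers start at $H$. The riders are:

- $m$ riders for $(H,H,0)$, with values $1,1,x,\dots,x$;
- one rider for $(H,H,1)$, with value $\eta$;
- two riders for $(Y,Y,1)$, each with value $\eta'$.

The enlarged network has $3+1+15=19$ locations. Since $V\le m$ and $R=5$, the economies of Appendix A.2 have at most $m+23$ riders, and values at most $2F_1=O(m^7)$. Below, times are counted from $t^*$.

*Step 1: a lone driver earns at least $1+\eta'$.* In $E(\{i\})$, driver $i$ must carry a rider at time $0$, since otherwise the welfare is at most $\eta<\alpha$. The price is $1$. At time $1$ she is at $H$ and all other drivers are at $Z$. Let $p$ be her pay in this residual economy.

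Now modify $E(\{i\})$ so that $i$ starts at $G$. The optimal welfare is $\eta$, and every action other than driving to $H$ yields at most $\eta'<\alpha\eta$. So she is dispatched to $H$. This leads to the same residual economy as before, and by the second restart she earns $p$. If she drove to $Y$ instead, the guarantee and envy-freeness would give her $\eta'$. Thus $p\ge\eta'$, and $\pi_i(\{i\})\ge1+\eta'$.

Take $A=D$ and choose $\theta_i\in(1,1+\eta')$, avoiding the values of $\pi_i$. Every singleton then has a winner. A winner earns more than $1$, so she carries the single rider of $(H,H,1)$. Hence every set has at most one winner.

*Step 2: $D$ has a winner.* Suppose not, and let $U$ be a minimal nonempty set without a winner. For $C\subseteq U$, call $i\in U\setminus C$ a *candidate* at $C$ if she is the winner in $C+i$. Call $C$ *closed* if it has no candidate.

Fix a set $C$ that is not closed. We claim that $C+i$ is closed for exactly one candidate $i$. For distinct $i,j\in U\setminus C$, say that $j$ *displaces* $i$ if $j$ is the winner in $C+i+j$. Then $C+i$ is closed exactly when nobody displaces $i$. Lemma 2 gives three facts.

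- Only a candidate can displace a candidate. If a non-candidate $j$ displaced a candidate $i$, then $\sigma(C;i,j)=C$ and $\sigma(C;j,i)=C+i$.
- Of two candidates, exactly one displaces the other. They cannot both be winners in the same set. If neither displaced the other, the first mover would enter alone, and the order would matter. In their two-player sequential game, the displacing driver is the only entrant.
- Among three candidates, one displaces the other two. Their sequential game has at most one entrant, since entrants are winners. It has at least one, since the last mover would enter if nobody else had. Let $i$ be the entrant and $j,k$ the others. Placing $k$ first shows that $\sigma(C;i,j)=C+i$, so $i$ displaces $j$. In the same way, $i$ displaces $k$.

Displacement is therefore a tournament on the candidates with no cycle of length three. It is transitive, so exactly one candidate is not displaced. This proves the claim.

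Map each set $C$ that is not closed to this closed set $C+i$. The map is a bijection onto the closed subsets of $U$ that have a winner, and its inverse deletes the winner. The only subsets of $U$ without a winner are $\emptyset$, which is not closed, and $U$, which is closed. So all subsets of $U$ except $U$ itself are paired. This is impossible, because $2^{|U|}-1$ is odd.

*Step 3: welfare.* The winner in $D$ earns more than $1$, of which at most $\eta$ comes at time $1$. The price at time $0$ thus exceeds $1-\eta>x$, and at most two riders are served at that time. The fraction of optimal welfare achieved in $E(D)$ is at most
$$\frac{2+\eta}{m-1+2/m+\eta}<\frac2{m-1},$$
where the inequality is equivalent to $\eta(m-3)<4/m$. This contradicts the assumed guarantee. $\square$

### A.6 Proof of Theorem 6

Suppose the guarantee is $\alpha>0$, and fix $0<\epsilon<\alpha$. There are three locations $A_1,A_2,H$, all travel times are $1$, and $T=3$. One rider requests $(H,H,2)$ with value $1$. Trips starting at time $2$ are free.

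Let $E^\circ$ be the residual economy at time $2$ in which driver 1 is at $H$ and driver 2 has exited. By finite memory, the payments to driver 1 in plans for $E^\circ$ form a finite set. Choose $\gamma\in(0,1/2)$ so that none of them lies in $[1-\gamma,1)$.

Driver $i$ starts at $A_i$ at time $0$. Set
$$c_{A_1,A_1,0}=(1-\epsilon^2)\gamma,\quad c_{A_2,A_2,0}=0,\quad c_{A_1,H,1}=1-\gamma,\quad c_{A_2,H,1}=1-\epsilon\gamma .$$
All other trips starting at times $0$ and $1$ cost $2$. Using driver 2 alone yields welfare $\epsilon\gamma>0$, so the initial plan contains no trip of cost $2$. No driver is paid before time $2$, since both drivers could then exit and leave a deficit.

Let $h$ be the history at time $1$ in which driver 1 has stayed at $A_1$ and driver 2 has obeyed. Driver 2 is then at $A_2$ or has exited, and the optimal welfare from $h$ is $\gamma$. Sending only driver 2 to $H$ yields at most $\epsilon\gamma<\alpha\gamma$. Sending both drivers, or using a trip of cost $2$, yields negative welfare. Hence the plan at $h$ sends driver 1 to $H$ and leads to $E^\circ$.

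By SPIC, driver 1 is then paid at least $1-\gamma$. By the choice of $\gamma$, she is paid at least $1$. Staying at $A_1$ at time $0$ thus gives her utility at least
$$1-(1-\gamma)-(1-\epsilon^2)\gamma=\epsilon^2\gamma>0.$$
The initial plan therefore cannot ask her to exit, so it passes through $h$. Its welfare is at most $\epsilon^2\gamma$, while the optimum is at least $\epsilon\gamma$. The ratio is at most $\epsilon<\alpha$, a contradiction. $\square$
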